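\documentclass[reprint,amsmath,amssymb,aps,nofootinbib]{revtex4-2}

\usepackage{amsthm}
\usepackage{braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tO}{\tilde{O}}
\allowdisplaybreaks

\begin{document}

\title{Optimal query complexity of the quantum Metropolis-Hastings algorithm with a log-likelihood given as a sum of many terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Bayesian inference, the negative log-likelihood $L$ is often an average of a large number $M$ of terms.
Miyamoto combined the quantum Metropolis-Hastings algorithm with quantum Monte Carlo integration for this situation.
He obtained $\tO(\sigma\bar L^{1/2}/\epsilon\Delta^{3/2})$ queries to the terms for generating the state that encodes the posterior, and $\tO(\sigma\bar L^{1/2}/\epsilon^2\Delta^{3/2})$ for finding a credible interval.
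Here, $\sigma^2$ bounds the variance of the terms, $\bar L$ the prior mean of $L$, and $\Delta$ the spectral gap, and $\epsilon$ is the accuracy.
In this paper, we determine the worst-case query complexity of both tasks up to logarithmic factors.
For $1\le\sigma\le M$, we generate the state with $\tO(\sigma\sqrt{\bar L/\Delta}+\min\{\sigma/\sqrt\epsilon,\sigma^{1/2}M^{1/4}\})$ queries and find a credible interval with $\tO(\sigma(\sqrt{\bar L}+1/\epsilon)/\sqrt\Delta)$ queries.
We prove matching lower bounds for all quantum algorithms, jointly in all the parameters, when $\bar L$ is at least of order $\log(1/\Delta)$.
The method anneals with a rough estimate of $L$ kept as a part of the state, and corrects the amplitudes only at the end.
In gravitational wave parameter estimation, it gives a quadratic speedup in $M$ with no polynomial loss in $\epsilon$ or $\Delta$.
\end{abstract}

\maketitle

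\section{Introduction}

\begin{table*}[tp]
\caption{Numbers of queries to the oracle for $\ell$, without logarithmic factors, for $1\le\sigma\le M$.
The last two columns are as given in \cite{Miyamoto}, where $\epsilon$ is taken sufficiently small.
The first two entries for the proposed method are optimal by Theorem \ref{th:lower}.
In the gravitational wave (GW) problem, $\rho$ is the signal-to-noise ratio.}
\label{tbl}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c@{\qquad}c@{\qquad}c}
\hline
Task & Proposed method & Ref.~\cite{Miyamoto} & QSA with exact $L$\\
\hline
Generate $\ket P$ & $\sigma\bar L^{1/2}\Delta^{-1/2}+\min\{\sigma\epsilon^{-1/2},\sigma^{1/2}M^{1/4}\}$ & $\sigma\bar L^{1/2}\Delta^{-3/2}\epsilon^{-1}$ & $M\bar L^{1/2}\Delta^{-1/2}$\\
Credible interval & $\sigma(\bar L^{1/2}+\epsilon^{-1})\Delta^{-1/2}$ & $\sigma\bar L^{1/2}\Delta^{-3/2}\epsilon^{-2}$ & $M\bar L^{1/2}\Delta^{-1/2}\epsilon^{-1}$\\
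Credible interval (GW) & $\rho M^{1/2}(\bar L^{1/2}+\epsilon^{-1})\Delta^{-1/2}$ & $\rho M^{1/2}\bar L^{1/2}\Delta^{-3/2}\epsilon^{-2}$ & $M\bar L^{1/2}\Delta^{-1/2}\epsilon^{-1}$\\
\hline
\end{tabular}
\end{table*}

Markov chain Monte Carlo is a basic tool of Bayesian inference and a natural target for quantum speedup.
Its goal is to sample from a posterior $P(x)\propto P_0(x)e^{-L(x)}$, where $P_0$ is the prior and $L$ is the negative log-likelihood, and its best known instance is the Metropolis-Hastings (MH) algorithm.
Quantum simulated annealing (QSA) \cite{Somma,Wocjan,Harrow} uses quantum walks \cite{Szegedy} to generate the state $\ket P=\sum_x\sqrt{P(x)}\ket x$.
The version of Harrow and Wei \cite{Harrow} takes $\tO(\sqrt{\bar L/\Delta})$ walk steps, where $\bar L$ bounds $\E_{P_0}[L]$ and $\Delta$ bounds the spectral gaps from below.

Each step needs values of $L$.
If $L$ contains an average $\frac1M\sum_i\ell(i,x)$, an exact evaluation costs $M$ queries to $\ell$.
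Miyamoto \cite{Miyamoto} proposed to estimate the average by quantum Monte Carlo integration (QMCI) \cite{Montanaro}, assuming that the terms have variance at most $\sigma^2$.
His main results, Theorems 14 and 15 of \cite{Miyamoto}, are shown in Table \ref{tbl}.
Because $L$ is estimated with accuracy about $\epsilon\Delta$ in every step, the gain in $M$ is paid for by an extra factor $1/\epsilon\Delta$.

Several related questions have been studied.
Circuits for the MH walk are given in \cite{Lemieux,Claudon}, with the acceptance ratio taken as computable.
Quantum samplers with stochastic oracles are given in \cite{Ozgul1,Ozgul2} for smooth potentials on $\mathbb R^d$, and do not address a general MH chain.
For classical log-concave sampling with stochastic gradients of bounded variance, the optimal dependence on the accuracy is $\Theta(1/\epsilon)$ \cite{Chen}.
Quantum lower bounds are known for following eigenstates of general Hamiltonians \cite{Boixo} and for estimating partition functions \cite{Nannicini}.
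To our knowledge, the bounds of \cite{Miyamoto} are the best ones stated for its setting, and their optimality has not been examined.

In this paper, we improve both bounds (Theorems \ref{th:state} and \ref{th:CI}) and show that the new ones are optimal up to logarithmic factors (Theorem \ref{th:lower}).
For state generation, $\Delta^{-3/2}$ becomes $\Delta^{-1/2}$ and $\epsilon^{-1}$ becomes at most $\epsilon^{-1/2}$.
Moreover, the cost of accuracy is added to the cost of annealing instead of multiplying it.
We also remove the assumption in \cite{Miyamoto} on the condition number of the matrices that diagonalize the chains, and the dependence on $\log(1/\min_xP(x))$.

The algorithm has two stages.
First, we run QMCI with constant accuracy and regard its whole work register as a part of the state of the chain.
This is a coherent form of the pseudo-marginal method \cite{Beaumont,AR}, and our bound on its gap follows Andrieu and Vihola \cite{AV}.
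Second, we remove the bias after annealing has finished, by quantum rejection sampling \cite{Ozols}.
Reweighting the output of an approximate chain is familiar classically \cite{VHF}.
To apply the weights at cost $\sigma/\sqrt\epsilon$, which is less than the cost $\sigma/\epsilon$ of computing them, we split the terms dyadically \cite{Heinrich,Montanaro}, amplify each part \cite{LowChuang}, and convert it to a phase \cite{GAW}.
These three tools were combined for unbiased mean estimation in \cite{CH}.
For credible intervals, we use the multilevel scheme of \cite{An,Blanchet} instead.

The lower bounds use the adversary method \cite{Ambainis} and the polynomial method \cite{Beals}.
The main new ingredient is a family of posteriors on which the MH chain has gap at least $\Delta$ at every temperature, while sampling amounts to about $\sqrt{\bar L}$ successive searches, each costing about $\sigma/\sqrt\Delta$.

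Sec.~\ref{sec:prel} collects the tools.
Sec.~\ref{sec:alg} presents the algorithms and Sec.~\ref{sec:lower} the lower bounds, whose proofs are completed in the appendices.
Sec.~\ref{sec:GW} treats the gravitational wave example, and Sec.~\ref{sec:sum} concludes.

\section{Preliminary}\label{sec:prel}

\subsection{Notation}\label{sec:not}

We write $[n]=\{1,\dots,n\}$ and $[n]_0=\{0,\dots,n-1\}$.
Two vectors are $\epsilon$-close if their Euclidean distance is at most $\epsilon$.
As in \cite{Miyamoto}, we neglect rounding errors in arithmetic circuits, and a given circuit may be inverted and controlled.
All query counts are worst-case.
$\tO$ hides polylogarithmic factors in $\sigma,\bar L,1/\Delta,1/\epsilon$ and the inverse failure probability $1/\delta$, and for credible intervals also in the number of values of the parameter concerned.

A unitary $U$ \emph{block-encodes} $A$ if $A=(I\otimes\bra0)U(I\otimes\ket0)$.
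A circuit \emph{implements} a unitary $U$ on an invariant subspace $\mathcal K$ with precision $\eta$ if, for every unit vector $\ket\psi\in\mathcal K$, it maps $\ket\psi\ket0$ to a state $\eta$-close to $(U\ket\psi)\ket0$.
Suppose that an algorithm applies $n$ such unitaries, each to a register supported on the relevant subspace.
Substituting the implementations changes its final state by at most $n\eta$.
In this paper, $n$ is always polynomial in the parameters and costs are polylogarithmic in $1/\eta$.
We therefore analyze such unitaries as exact and absorb the choice of $\eta$ in $\tO$.

\subsection{Metropolis-Hastings algorithm}

Let $\pi$ be a positive distribution on a finite set and $T$ a stochastic matrix.
The MH chain with target $\pi$ proposes $y$ from $x$ with probability $T(x,y)$ and accepts it with probability $\min\{1,\pi(y)T(y,x)/\pi(x)T(x,y)\}$.
Its transition matrix $W$ is reversible with respect to $\pi$, and its Dirichlet form is
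\begin{align}
\mathcal E_{\pi,T}(f)=\frac12\sum_{x,y}&\min\{\pi(x)T(x,y),\pi(y)T(y,x)\}\nonumber\\
&\times(f(x)-f(y))^2.\label{eq:dir}
\end{align}
The second largest eigenvalue of $W$ is at most $1-g$ if and only if $\mathcal E_{\pi,T}(f)\ge g\Var_\pi(f)$ for all real $f$.
As in \cite{Miyamoto}, the \emph{spectral gap} is one minus the second largest modulus of an eigenvalue.
A spectral gap of at least $g$ thus implies this inequality.
The converse holds if $T(x,x)\ge1/2$ for all $x$, since $W$ then has no negative eigenvalue.

\subsection{Quantum singular value transformation}

We use the following standard results.

\begin{theorem}[Corollary 18 and Theorems 27, 30, 56 and 58 in the full version of \cite{GSLW}]\label{th:QSVT}
Let $\eta\in(0,1/2)$.

(a) Let $U$ block-encode a Hermitian $A$, and let $p$ be a real polynomial of degree $n$.
Suppose that $|p|\le1/2$ on $[-1,1]$, or that $p$ is even and $|p|\le1$ there.
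Then $p(A)$ can be block-encoded with $O(n)$ uses of $U$.

(b) For such $U$ and $A$, $e^{itA}$ can be implemented with precision $\eta$ by $O(|t|+\log(1/\eta))$ uses of $U$.

(c) Let $U\ket z\ket0=\ket z\ket{\phi_z}$, where a flag qubit of $\ket{\phi_z}$ reads $1$ with probability $p_z$, and let $\gamma>1$.
With $O(\gamma\log(\gamma/\eta))$ uses of $U$, we obtain a circuit of the same form whose flag probability is within $\eta$ of $\gamma^2p_z$ whenever $\gamma^2p_z\le1/4$.

(d) Let $\Pi$ be a projector and $\ket\psi$ a state with $\|\Pi\ket\psi\|\ge a_0$, where $a_0>0$ is known.
With $O(a_0^{-1}\log(1/\eta))$ uses of the reflections $2\Pi-I$ and $2\ket\psi\!\bra\psi-I$, we can map $\ket\psi$ to $\Pi\ket\psi/\|\Pi\ket\psi\|$ with precision $\eta$.
\end{theorem}

We also use amplitude estimation \cite{BHMT}.
From one copy of $\ket\psi$ and $O(1+1/\zeta)$ uses of the two reflections in (d), it estimates $\|\Pi\ket\psi\|^2$ within $\zeta$ with probability at least $8/\pi^2$.
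The median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$.

\subsection{Quantum Monte Carlo integration}\label{sec:QMCI}

Let $\Omega$ be a finite set and $\ell:[M]_0\times\Omega\to\mathbb R$.
The oracle $O_\ell$ maps $\ket x\ket i\ket y$ to $\ket x\ket i\ket{y\oplus\ell(i,x)}$.
Suppose that, for every $x$,
\begin{equation}
\mu(x):=\frac1M\sum_i\ell(i,x),\quad\frac1M\sum_i(\ell(i,x)-\mu(x))^2\le\sigma^2.\label{eq:var}
\end{equation}
Deferring all measurements in QMCI gives the following.

\begin{theorem}[\cite{KO}; also \cite{Montanaro} with more logarithms]\label{th:QMCI}
For $\zeta\in(0,\sigma]$ and $\eta\in(0,1/2)$, there is a circuit controlled by $x$ that makes $O((\sigma/\zeta)\log(1/\eta))$ queries to $O_\ell$ and acts as
\begin{equation}
\ket x\ket0\mapsto\ket x\sum_w\alpha_x(w)\ket w.\label{eq:Q}
\end{equation}
Each bit string $w$ contains a number $c(w)$, and the strings with $|c(w)-\mu(x)|>\zeta$ have total probability at most $\eta$.
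\end{theorem}

For each $x$, follow this circuit by the plane rotation that takes its output to the normalized projection onto the strings with $|c(w)-\mu(x)|\le\zeta$.
We call the resulting unitary $Q_\zeta$.
It has the form (\ref{eq:Q}), its estimate is \emph{always} within $\zeta$, and it differs from the actual circuit by at most $\sqrt{2\eta}$ in operator norm.
Although $Q_\zeta$ depends on $\eta$, our bounds on the number of its uses do not.
We thus fix a sufficiently small $\eta$ once and, as in Sec.~\ref{sec:not}, treat $Q_\zeta$ as available with $\tO(\sigma/\zeta)$ queries.

The estimate is not a deterministic function of $x$, and we never need it to be one.\footnote{Theorem 12 of \cite{Miyamoto} obtains a deterministic estimate by rounding. Its proof takes all numbers close to $\mu(x)$ to have the same leading bits, which fails near a rounding boundary. We do not use that theorem.}

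\section{Proposed algorithm}\label{sec:alg}

\subsection{Problem setting}

Let $\Omega\subset\mathbb R^d$ be finite, $P_0$ a positive distribution on it, and $T$ a proposal matrix.
We define $P_\beta\propto P_0e^{-\beta L}$ and $P=P_1$.

\begin{assumption}\label{as:L}
$L(x)=\mu(x)+\ell_0(x)+C\ge0$, where $C$ is a constant.
We are given $O_\ell$, a number $\sigma\ge1$ satisfying Eq.~(\ref{eq:var}), and a number $\bar L\ge\max\{1,\E_{P_0}[L]\}$.
\end{assumption}

\begin{assumption}\label{as:circ}
We are given circuits that generate $\ket{P_0}$, map $\ket x\ket0$ to $\ket x\sum_y\sqrt{T(x,y)}\ket y$, and compute $\ell_0(x)$ and $P_0(y)T(y,x)/P_0(x)T(x,y)$.
They make no query to $O_\ell$.
\end{assumption}

\begin{assumption}\label{as:gap}
We are given $\Delta\in(0,1)$ such that, for every $\beta\in(0,1]$, the MH chain with target $P_\beta$ and proposal $T$ has spectral gap at least $\Delta$.
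\end{assumption}

These correspond to Assumptions 1 to 5 of \cite{Miyamoto}, with the arithmetic needed for the acceptance ratio at $\beta<1$ made explicit.
Assumption 6 there, on the condition number, is not needed.
From now on, a query means a query to $O_\ell$.

\subsection{Quantum walk on the extended state space}

Let $Q:=Q_1$ have amplitudes $\alpha_x(w)$, and put $q_x(w):=|\alpha_x(w)|^2$.
The extended state space $\hat\Omega$ consists of the pairs $z=(x,w)$ with $q_x(w)>0$.
We absorb the phases into the basis by setting $\ket z:=\frac{\alpha_x(w)}{|\alpha_x(w)|}\ket x\ket w$, and denote the span of these vectors by $\mathcal K$.
Then $Q\ket x\ket0=\sum_w\sqrt{q_x(w)}\ket{(x,w)}$.
Any circuit that uses $x$ and $w$ only as controls preserves $\mathcal K$.

We define the residual and the estimated energy by
\begin{equation}
m(z):=\mu(x)-c(w),\qquad H(z):=L(x)-m(z)+1.
\end{equation}
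We have $|m|\le1$ and $0\le H\le L+2$.
Since $H(z)=c(w)+\ell_0(x)+C+1$, differences of $H$ are computed exactly with no query.
For $\beta\in[0,1]$, let
\begin{equation}
\pi_\beta(z)\propto P_0(x)q_x(w)e^{-\beta H(z)}
\end{equation}
and $\ket{\pi_\beta}:=\sum_z\sqrt{\pi_\beta(z)}\ket z$.
Then $\ket{\pi_0}=Q\ket{P_0}\ket0$ and
\begin{equation}
P(x)q_x(w)\propto\pi_1(z)e^{-m(z)}.\label{eq:reweight}
\end{equation}

For $z=(x,w)$ and $z'=(y,w')$, we use the proposal $\hat T(z,z'):=T'(x,y)q_y(w')$, where $T':=(I+T)/2$.
Let $W_\beta$ be the MH chain with target $\pi_\beta$ and proposal $\hat T$.
The unknown factors $q$ cancel in its acceptance probability,
\begin{equation}
A_\beta(z,z')=\min\left\{1,\frac{P_0(y)T(y,x)}{P_0(x)T(x,y)}e^{\beta(H(z)-H(z'))}\right\},
\end{equation}
where the fraction is read as $1$ if $x=y$.

The next lemma adapts Propositions 8 and 10 of \cite{AV}.

\begin{lemma}\label{lem:gap}
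For $\beta\in[0,1]$, the second largest eigenvalue of $W_\beta$ is at most $1-\Delta/(2e^2)$.
\end{lemma}

\begin{proof}
By Assumption \ref{as:gap}, $\mathcal E_{P_\beta,T}\ge\Delta\Var_{P_\beta}$, and this extends to $\beta=0$ by continuity.
Let $\nu(z):=P_\beta(x)q_x(w)$.
Given $f:\hat\Omega\to\mathbb R$, let $\bar f(x)$ and $v(x)$ be the mean and variance of $f(x,\cdot)$ under $q_x$.
Put $\varphi(x,y):=\min\{P_\beta(x)T'(x,y),P_\beta(y)T'(y,x)\}$, so that $\varphi(x,x)\ge P_\beta(x)/2$.
Summing over $w$ and $w'$ in Eq.~(\ref{eq:dir}) gives
\begin{align}
\mathcal E_{\nu,\hat T}(f)&=\frac12\sum_{x,y}\varphi(x,y)\left[(\bar f(x)-\bar f(y))^2+v(x)+v(y)\right]\nonumber\\
&\ge\frac12\mathcal E_{P_\beta,T}(\bar f)+\frac12\E_{P_\beta}[v]\ge\frac\Delta2\Var_\nu(f).
\end{align}
The ratio $r:=\pi_\beta/\nu$ is proportional to $e^{\beta m}$, so $\max r\le e^2\min r$.
By Eq.~(\ref{eq:dir}), $\mathcal E_{\pi_\beta,\hat T}\ge(\min r)\mathcal E_{\nu,\hat T}$.
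By $\Var(f)=\min_t\E[(f-t)^2]$, we have $\Var_{\pi_\beta}\le(\max r)\Var_\nu$.
Combining these inequalities proves the claim.
\end{proof}

Thus, an error of order one in $L$ costs only a constant factor in the gap.
We now quantize $W_\beta$ with an acceptance qubit, as in \cite{Lemieux,Miyamoto}.

\begin{lemma}\label{lem:refl}
For $\beta\in[0,1]$, the reflection $R_\beta:=2\ket{\pi_\beta}\!\bra{\pi_\beta}-I$ can be implemented on $\mathcal K$ with $\tO(\sigma/\sqrt\Delta)$ queries.
\end{lemma}

\begin{proof}
Let $T_0=I$ and $T_1=T$.
With one use of $Q$, we build a circuit $G$, controlled by $z$, that maps $\ket z\ket0$ to
\begin{align}
\ket z\sum_{b\in\{0,1\}}\sum_{z'}&\sqrt{\tfrac12T_b(x,y)q_y(w')}\,\ket b\ket{z'}\nonumber\\
&\otimes\left(\sqrt{1-A_\beta(z,z')}\ket0+\sqrt{A_\beta(z,z')}\ket1\right).
\end{align}
Let $S$ swap the registers of $z$ and $z'$ if the last qubit is $1$.
Then $G^\dagger SG$ block-encodes a Hermitian operator $D_\beta$.
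It preserves $\mathcal K$, since both swapped registers are supported on $\mathcal K$.

Note that $\frac12\sum_b\sqrt{T_b(x,y)T_b(y,x)}=\sqrt{T'(x,y)T'(y,x)}$.
The branch with last qubit $1$ therefore contributes $[\hat T(z,z')A_\beta(z,z')\hat T(z',z)A_\beta(z',z)]^{1/2}$ to $\bra{z'}D_\beta\ket z$.
The other branch contributes the rejection probability to the diagonal.
Hence
\begin{equation}
\bra{z'}D_\beta\ket z=\sqrt{W_\beta(z,z')W_\beta(z',z)}.
\end{equation}
By reversibility, $D_\beta$ on $\mathcal K$ is similar to $W_\beta$ and fixes $\ket{\pi_\beta}$.

One more ancilla gives a block-encoding of $(I+D_\beta)/2$.
By Lemma \ref{lem:gap}, its other eigenvalues on $\mathcal K$ lie in $[0,1-g]$, where $g=\Delta/(4e^2)$.
With the Chebyshev polynomial $\mathcal T_n$, let $p(t)=\mathcal T_n(\frac t{1-g})/\mathcal T_n(\frac1{1-g})$.
Then $p(1)=1$, $|p|\le1$ on $[-1,1]$, and $|p|\le2(1+\sqrt{2g})^{-n}$ on $[0,1-g]$.
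Apply Theorem \ref{th:QSVT}(a) to $2p^2-1$ with $n=O(g^{-1/2}\log(1/\eta))$.
The resulting block is within $\eta^2/2$ of the unitary $R_\beta$ on $\mathcal K$, so the circuit implements $R_\beta$ with precision $\eta$.
It uses $Q$ $O(n)$ times.
\end{proof}

\subsection{Quantum simulated annealing on the extended state space}

The following is the adaptive annealing of \cite{SVV,Harrow}, with the nondestructive test of \cite{CH}.
We include a proof because our reflections are available only on $\mathcal K$.

\begin{lemma}\label{lem:QSA}
There is an algorithm that makes $\tO(\sigma\sqrt{\bar L/\Delta})$ queries and, with probability at least $1-\delta$, outputs $0=\beta_0<\dots<\beta_l=1$ with $l=O(\sqrt{\bar L})$ and $\braket{\pi_{\beta_i}|\pi_{\beta_{i+1}}}^2\ge1/2$ for all $i$.
Given such a sequence, a unitary circuit generates $\ket{\pi_1}$ with $\tO(\sigma\sqrt{\bar L/\Delta})$ queries.
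\end{lemma}

\begin{proof}
Let $Z(\beta)=\E_{\pi_0}[e^{-\beta H}]$ and $u=-(\log Z)'$.
The function $u(\beta)=\E_{\pi_\beta}[H]$ is nonincreasing, with values in $[0,\bar H]$ for $\bar H:=\bar L+2$.
For $\beta<\beta'$, the squared overlap of $\ket{\pi_\beta}$ and $\ket{\pi_{\beta'}}$ is $F(\beta,\beta')=Z(\frac{\beta+\beta'}2)^2/Z(\beta)Z(\beta')$.
Integrating $u$ over the two halves of $[\beta,\beta']$, we get
\begin{equation}
-\log F(\beta,\beta')\le\tfrac12(\beta'-\beta)(u(\beta)-u(\beta')).\label{eq:overlap}
\end{equation}

Let $\Lambda_\beta=(I+R_\beta)/2$.
Three controlled reflections block-encode $\Lambda_\beta\Lambda_{\beta'}\Lambda_\beta$, which has $\ket{\pi_\beta}$ as an eigenvector with eigenvalue $F(\beta,\beta')$.
By Theorem \ref{th:QSVT}(b), we can run Hadamard tests of $\exp(i\Lambda_\beta\Lambda_{\beta'}\Lambda_\beta)$, and they leave $\ket{\pi_\beta}$ unchanged.
So $\tO(1)$ reflections give a test that accepts $\beta'$ if $F\ge3/4$ and rejects it if $F\le1/2$.
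We repeat enough times that all tests below are correct with probability at least $1-\delta$.

We use the multiples of $1/J$ in $[0,1]$, where $J=\lceil2\bar H\rceil$.
Holding $\ket{\pi_{\beta_i}}$, we set $\beta_{i+1}=1$ if $1$ is accepted.
Otherwise, note that $\beta_i+1/J$ is accepted, because Eq.~(\ref{eq:overlap}) gives $F\ge e^{-1/4}>3/4$.
Bisection between an accepted and a rejected point then finds an accepted $\beta_{i+1}>\beta_i$ such that $\beta_{i+1}+1/J$ is rejected.
Theorem \ref{th:QSVT}(d) with $\Pi=\Lambda_{\beta_{i+1}}$ moves the state to $\ket{\pi_{\beta_{i+1}}}$ with $\tO(1)$ reflections.

For $i\le l-2$, the rejected point lies in $(\beta_i,\beta_{i+2}]$.
Thus, by Eq.~(\ref{eq:overlap}),
\begin{equation}
(\beta_{i+2}-\beta_i)(u(\beta_i)-u(\beta_{i+2}))\ge2\log\tfrac43>\tfrac12.
\end{equation}
The first factors sum to at most $2$ and the second ones to at most $2\bar H$.
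The Cauchy-Schwarz inequality gives $l\le1+\sqrt{8\bar H}$, and we abort if this length is exceeded.
Lemma \ref{lem:refl} now gives the query count.
Once the sequence is known, only the unitary moves are needed.
\end{proof}

\subsection{Generating the target state}

By Eq.~(\ref{eq:reweight}), it remains to multiply the amplitude of $z$ by $e^{-m(z)/2}$.
We do so without writing $m(z)$ on a register.

\begin{lemma}\label{lem:corr}
Let $\zeta\in(0,1]$, $\kappa=e^{-\pi}/2$ and $B=\min\{2\sigma^2/\zeta,\sigma\sqrt{2M}\}$.
There is a circuit $U_{\rm c}$, controlled by $z$, that block-encodes a diagonal operator with entries $g(z)$ satisfying
\begin{equation}
|g(z)-\kappa e^{-m(z)/2}|\le\zeta\qquad(z\in\hat\Omega).
\end{equation}
It makes $(\sigma+\sqrt B)\,\mathrm{polylog}(2\sigma/\zeta)$ queries.
\end{lemma}

\begin{proof}
Fix $z$ and put $Y_i=\ell(i,x)-c(w)$.
These numbers have mean $m(z)$ and mean square at most $\sigma^2+1\le2\sigma^2$.
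Let $B_j=2^j\sigma$, and let $j_*\ge0$ be the least integer with $B_{j_*}\ge B$.
Define $\tilde m(z)=\frac1M\sum_iY_i\mathbf 1_{|Y_i|\le B_{j_*}}$.
Then $|\tilde m-m|\le2\sigma^2/B$, and $\tilde m=m$ if $B=\sigma\sqrt{2M}$, since no $|Y_i|$ exceeds that value.
In both cases, $|\tilde m-m|\le\zeta$ and $|\tilde m|\le2$.

We first implement the phase $e^{i\tilde m(z)/4}$.
Classify the indices by the sign of $Y_i$ and by the level $j\le j_*$, where level $0$ means $|Y_i|\le B_0$ and level $j\ge1$ means $B_{j-1}<|Y_i|\le B_j$.
For one class at level $j$, let $s(z)$ be the sum of $|Y_i|/M$ over the class.
Then
\begin{equation}
s(z)\le4\sigma^2/B_j.\label{eq:s}
\end{equation}
For $j=0$, this follows from $s\le\sigma$, and for $j\ge1$ from $|Y_i|\le Y_i^2/B_{j-1}$.

Prepare the uniform superposition of $i$, and raise a flag with amplitude $\sqrt{|Y_i|/B_j}$ if $i$ is in the class.
This takes two queries and has flag probability $s/B_j$.
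Any flag probability can be block-encoded: run the circuit, flip a new ancilla if the flag is $0$, and undo the circuit.

Let $K=\max\{1,16\sigma^2/B_j\}$.
If $B_j\le K$, we apply Theorem \ref{th:QSVT}(b) to $s/B_j$ with $t=\pm B_j/4$.
If $B_j>K$, we first apply Theorem \ref{th:QSVT}(c) with $\gamma=\sqrt{B_j/K}$.
This is allowed because $s/K\le1/4$ by Eq.~(\ref{eq:s}).
We then apply (b) to $s/K$ with $t=\pm K/4$.
In either case, we implement $e^{\pm is/4}$ with a number of queries that is, up to logarithms, at most
\begin{equation}
\sqrt{KB_j}\le4\sigma+\sqrt{B_j}.
\end{equation}
The product over the $2(j_*+1)$ classes, with their signs, is $U=e^{i\tilde m/4}$.

From $U$, we block-encode $(U-U^\dagger)/2i=\sin(\tilde m/4)$, whose entries lie in $[-1/2,1/2]$.
Let $\phi(t)=\kappa e^{-2\arcsin t}$, so that $\phi(\sin(\tilde m/4))=\kappa e^{-\tilde m/2}$.
Since $\arcsin$ is odd and has nonnegative Taylor coefficients, the absolute values of the coefficients of $\phi$ sum to $\kappa e^\pi=1/2$.
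The degree-$n$ Taylor polynomial is therefore bounded by $1/2$ on $[-1,1]$ and is within $2^{-n}$ of $\phi$ on $[-1/2,1/2]$.
We apply Theorem \ref{th:QSVT}(a) to it with $n=\lceil\log_2(4/\zeta)\rceil$.
Finally, $\kappa|e^{-\tilde m/2}-e^{-m/2}|\le\zeta/4$, which leaves $\zeta/2$ for the implementation errors.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:state}
Suppose that Assumptions \ref{as:L} to \ref{as:gap} hold, and let $\epsilon,\delta\in(0,1)$.
There is an algorithm that makes $\tO(\sigma\sqrt{\bar L/\Delta})$ queries and, with probability at least $1-\delta$, outputs a unitary circuit that generates a state $\epsilon$-close to $\ket P\ket0$ with
\begin{equation}
\tO\left(\sigma\sqrt{\frac{\bar L}\Delta}+\min\left\{\frac\sigma{\sqrt\epsilon},\ \sigma^{1/2}M^{1/4}\right\}\right)\label{eq:main}
\end{equation}
queries.
Both use the circuits in Assumption \ref{as:circ} $\tO(\sqrt{\bar L/\Delta})$ times.
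\end{theorem}

\begin{proof}
We find a schedule and generate $\ket{\pi_1}$ by Lemma \ref{lem:QSA}.
Take $U_{\rm c}$ with $\zeta=\kappa\epsilon/10$.
Let $\ket\psi=U_{\rm c}\ket{\pi_1}\ket0$, and let $\Pi$ project the ancillas of $U_{\rm c}$ onto $\ket0$.
Omitting these ancillas, $\Pi\ket\psi$ is $\zeta$-close to
\begin{equation}
\kappa\sum_z\sqrt{\pi_1(z)}\,e^{-m(z)/2}\ket z=a\,Q\ket P\ket0.
\end{equation}
The equality follows from Eq.~(\ref{eq:reweight}), and $a\ge\kappa e^{-1/2}$ because $m\le1$.
Hence $\|\Pi\ket\psi\|\ge\kappa/2$, and the normalization of $\Pi\ket\psi$ is within $2\zeta/a\le\epsilon/3$ of $Q\ket P\ket0$.

The reflection about $\ket\psi$ consists of $U_{\rm c}^\dagger$, a reflection about $\ket{\pi_1}\ket0$ made from a controlled $R_1$, and $U_{\rm c}$.
All of these keep the register of $z$ in $\mathcal K$.
By Theorem \ref{th:QSVT}(d), $\tO(1)$ reflections produce the normalization of $\Pi\ket\psi$.
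Applying $Q^\dagger$ then gives $\ket P\ket0$ within $\epsilon/3$, and we choose the precisions so that the total error is at most $\epsilon$.
The counts follow from Lemmas \ref{lem:refl} to \ref{lem:corr} and $\sqrt B=O(\min\{\sigma/\sqrt\epsilon,\sigma^{1/2}M^{1/4}\})$.
\end{proof}

\subsection{Finding the credible interval}

Consider one coordinate of $x$, say $x^{(1)}$.
Let $\Omega^{(1)}$ be the set of its values and $\Phi(y):=P(\{x^{(1)}>y\})$.
We use the formulation in Theorem 15 of \cite{Miyamoto}.
Given $\alpha\in(0,1)$ and $\epsilon\in(0,\alpha/2)$, we are promised that
\begin{equation}
|\Phi(y_*)-\alpha/2|\le\epsilon/3\quad\text{for some }y_*\in\Omega^{(1)},\label{eq:promise}
\end{equation}
and we must find $y\in\Omega^{(1)}$ with
\begin{equation}
|\Phi(y)-\alpha/2|\le\epsilon.\label{eq:CI}
\end{equation}
This is the upper end of the equal-tailed interval, and the lower end is symmetric.

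Calling $U_{\rm c}$ inside amplitude estimation could cost $\sigma\epsilon^{-3/2}$.
The multilevel scheme of \cite{Blanchet} avoids this.

\begin{lemma}\label{lem:mean}
Under Assumptions \ref{as:L} to \ref{as:gap}, let $f:\Omega\to[0,1]$ be computable with no query.
Then $\E_P[f]$ can be estimated within $\epsilon$, with probability at least $1-\delta$, by
\begin{equation}
\tO\left(\frac\sigma{\sqrt\Delta}\left(\sqrt{\bar L}+\frac1\epsilon\right)\right)\label{eq:mainCI}
\end{equation}
queries.
\end{lemma}

\begin{proof}
Let $I_f=\E_{\pi_1}[f(x)e^{-m(z)}]$.
By Eq.~(\ref{eq:reweight}), $\E_P[f]=I_f/I_1$, and $e^{-1}\le I_1\le e$.
So it suffices to estimate $I_f$ and $I_1$ within $2\zeta$, where $\zeta$ is a small constant times $\epsilon$.

Draw $z$ from $\pi_1$ and let $c_0=c(w)$.
For $k\ge1$, let $c_k$ be the estimate of $\mu(x)$ that $Q_{2^{-k}}$ produces on a new register.
Put $G_k=f(x)e^{c_0-c_k}$ and $G_{-1}=0$.
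All exponents lie in $[-2,2]$, so
\begin{equation}
|G_k-G_{k-1}|\le3e^22^{-k},\quad|\E[G_k]-I_f|\le e^22^{-k}.
\end{equation}
Let $k_*=\lceil\log_2(e^2/\zeta)\rceil$.
We estimate $\E[G_k-G_{k-1}]$ within $\zeta/(k_*+1)$ for each $0\le k\le k_*$ and add the results.

At level $k$, we start from $\ket{\pi_1}\ket0$, run the at most two estimators needed, and rotate a flag qubit.
The flag probability is the affine image in $[0,1]$ of $G_k-G_{k-1}\in[-3e^22^{-k},3e^22^{-k}]$.
Amplitude estimation needs $\tO(1)$ copies of this state and $\tO(1+2^{-k}/\zeta)$ reflections about it.
A reflection uses one controlled $R_1$, and the estimators and their inverses.
It therefore costs $\tO(\sigma/\sqrt\Delta+2^k\sigma)$ queries.
Since $2^k=O(1/\zeta)$, the reflections at all levels cost $\tO(\sigma/\zeta\sqrt\Delta)$ in total.
The $\tO(1)$ copies of $\ket{\pi_1}$ cost $\tO(\sigma\sqrt{\bar L/\Delta})$ by Lemma \ref{lem:QSA}.
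\end{proof}

\begin{theorem}\label{th:CI}
Under Assumptions \ref{as:L} to \ref{as:gap} and Eq.~(\ref{eq:promise}), there is an algorithm that outputs $y$ satisfying Eq.~(\ref{eq:CI}) with probability at least $1-\delta$.
Its number of queries is of order (\ref{eq:mainCI}).
\end{theorem}

\begin{proof}
As in \cite{Miyamoto}, we run a binary search on $\Omega^{(1)}$.
At the current point $y$, Lemma \ref{lem:mean} gives an estimate $\hat\Phi$ within $\epsilon/3$ of $\Phi(y)$.
If $|\hat\Phi-\alpha/2|\le2\epsilon/3$, we output $y$, which satisfies Eq.~(\ref{eq:CI}).
If $\hat\Phi>\alpha/2+2\epsilon/3$, then $\Phi(y)>\Phi(y_*)$, so $y<y_*$.
In the remaining case, $y>y_*$.
The search thus never discards $y_*$, and it stops within $n=\lceil\log_2(|\Omega^{(1)}|+1)\rceil$ steps.
We allow each estimate a failure probability $\delta/n$.
\end{proof}

\subsection{Comparison with other approaches}

The bound (\ref{eq:main}) is smaller than that of \cite{Miyamoto} by a factor of order at least $\min\{1/\epsilon\Delta,\ \bar L^{1/2}/\epsilon^{1/2}\Delta^{3/2}\}$.
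Its output is also close to $\ket P$ itself, whereas \cite{Miyamoto} guarantees closeness to $\ket{\tilde P}$ for some $\tilde P$ within total variation distance $\epsilon$ of $P$.
For credible intervals, the gain is of order $\min\{\bar L^{1/2},1/\epsilon\}/\epsilon\Delta$.

Up to logarithms, the proposed method is never worse than QSA with exact summation when $\sigma\le M$, however small $\epsilon$ and $\Delta$ are.
When $\sigma>M$, we can use exact summation for $Q$.
Then $m=0$, no correction is needed, and Eqs.~(\ref{eq:main}) and (\ref{eq:mainCI}) hold with $M$ in place of $\sigma$.

\section{Lower bounds}\label{sec:lower}

We now show that none of the terms in Eqs.~(\ref{eq:main}) and (\ref{eq:mainCI}) can be improved by more than logarithmic factors.
The algorithm is arbitrary and may know $\Omega,P_0,T,\ell_0$ and $C$ completely.

\begin{theorem}\label{th:lower}
Let $1\le\sigma\le M$, $\Delta\le1/400$ and $\bar L\ge C_0\log(1/\Delta)$, where $C_0$ is a sufficiently large constant.
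Consider quantum algorithms that work on every instance satisfying Assumptions \ref{as:L} to \ref{as:gap} with these parameters.

(i) For $\epsilon\le1/32$, sampling from a distribution within total variation distance $\epsilon$ of $P$ requires
\begin{equation}
\Omega\left(\frac{\sigma\sqrt{\bar L/\Delta}}{\log^{3/2}(1/\Delta)}+\min\left\{\frac\sigma{\sqrt\epsilon},\ \sigma^{1/2}M^{1/4}\right\}\right)\label{eq:LB1}
\end{equation}
queries.

(ii) For fixed $\alpha\in(0,1)$ and $\epsilon\le\alpha/80$, solving Eq.~(\ref{eq:CI}) under the promise (\ref{eq:promise}) with probability at least $2/3$ requires
\begin{equation}
\Omega\left(\frac{\sigma\sqrt{\bar L/\Delta}}{\log^{3/2}(1/\Delta)}+\frac\sigma{\epsilon\sqrt\Delta\log(1/\Delta)}\right)\label{eq:LB2}
\end{equation}
queries, even if $|\Omega^{(1)}|$ is polynomial in $1/\epsilon$ and $1/\Delta$.
In (ii), $C_0$ and the implied constant depend on $\alpha$.
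\end{theorem}

\begin{proof}
It suffices to prove each term separately.
The first term of Eq.~(\ref{eq:LB1}) is proved in Appendix \ref{app:tree}, the second in Appendix \ref{app:eps}, and both terms of Eq.~(\ref{eq:LB2}) in Appendix \ref{app:CI}.
\end{proof}

Measuring a state $\epsilon$-close to $\ket P\ket0$ gives a sample as in (i), so (i) also applies to state generation.
It applies to the guarantee of \cite{Miyamoto} after doubling $\epsilon$.
The hard instances for $\sigma=M$ remain admissible for $\sigma>M$, so exact summation is optimal in that range.

\section{Application: parameter estimation for gravitational waves}\label{sec:GW}

In the gravitational wave problem of \cite{Miyamoto}, the terms $\ell(i,x)$ are the contributions of the Fourier modes to the inner product of the data and a waveform with parameters $x$.
We adopt the modeling assumptions made there, including quantum random access to the data.
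They allow the choice $\sigma=\Theta(\rho\sqrt M)$, where $\rho\ge1$ is the signal-to-noise ratio.

Then $\sigma^{1/2}M^{1/4}=O(\sigma)$, and the second term of Eq.~(\ref{eq:main}) is absorbed in the first.
State generation and credible interval calculation take
\begin{equation}
\tO\left(\rho\sqrt{\frac{M\bar L}\Delta}\right)\ \text{and}\ \tO\left(\rho\sqrt{\frac M\Delta}\left(\sqrt{\bar L}+\frac1\epsilon\right)\right)
\end{equation}
queries, respectively.
In particular, the former depends on $1/\epsilon$ only polylogarithmically.
Theorem \ref{th:lower} concerns black-box terms, so it does not exclude further gains from the structure of the waveforms.

\section{Summary}\label{sec:sum}

We have studied posteriors whose negative log-likelihood contains an average of many terms with bounded variance.
Annealing needs this average only to constant accuracy, provided that the estimate is carried with the state, and the bias can be removed afterward.
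This gives the bounds (\ref{eq:main}) and (\ref{eq:mainCI}), which improve those of \cite{Miyamoto} polynomially under fewer assumptions.
In the range of Theorem \ref{th:lower}, they are optimal up to logarithmic factors.
We have not determined those factors, nor the complexity when the expected number of queries replaces the worst-case number.

\appendix

\section{Tools for the lower bounds}\label{app:tools}

An input is a table $X=(X_{i,x})$ of the values $\ell(i,x)$.
The next lemma is the weighted adversary method \cite{Ambainis} in probabilistic form.

\begin{lemma}\label{lem:adv}
Let $(X,Y)$ be a finitely supported random pair of inputs with the same law as $(Y,X)$, such that $X$ and $Y$ never share a correct answer.
Suppose that positive weights $\omega(X,x)$ satisfy
\begin{equation}
\E\left[\frac{\omega(Y,x)}{\omega(X,x)}\mathbf 1_{X_{i,x}\ne Y_{i,x}}\,\middle|\,X\right]\le\nu\label{eq:adv}
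\end{equation}
for all $X,i,x$.
Then any algorithm that is correct with probability at least $2/3$ on each input makes $\Omega(1/\nu)$ queries.
\end{lemma}

\begin{proof}
Purify the algorithm, and let $\ket{\psi_X}$ be its current state on input $X$.
The quantity $\E|\braket{\psi_X|\psi_Y}|$ starts at $1$ and ends at most $2\sqrt2/3$.
Only queries change it.
Let $p_X(i,x)$ be the squared norm of the component of $\ket{\psi_X}$ that queries $(i,x)$.
One query changes $\braket{\psi_X|\psi_Y}$ by at most the sum of $2\sqrt{p_X(i,x)p_Y(i,x)}$ over the positions where $X$ and $Y$ differ.
We bound each term by
\begin{equation}
\frac{\omega(Y,x)}{\omega(X,x)}p_X(i,x)+\frac{\omega(X,x)}{\omega(Y,x)}p_Y(i,x).
\end{equation}
By Eq.~(\ref{eq:adv}) and symmetry, the expected change is at most $2\nu$.
\end{proof}

We also need to hide an integer $h$ of unbounded size in the mean of $M$ terms with bounded variance.

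\begin{lemma}\label{lem:noise}
Let $a\ge1$ and $1\le\sigma\le M$.
There are a number $\theta\le2a/\sigma$, finitely supported distributions $\mathcal D_0,\mathcal D_1,\dots$ on $\mathbb R^M$, and a set of integers, called regular, with the following properties.

(a) The entries of each vector in the support of $\mathcal D_h$ have mean $-ah$ and variance at most $\sigma^2$.

(b) $0$ is regular, and $[D]_0$ contains at least $D/9$ regular integers for every $D\ge1$.

(c) For regular $h$ and $r\ge1$, there is a coupling $(U,U')$ of $\mathcal D_h$ and $\mathcal D_{h+r}$ in which $\Pr[U_i\ne U'_i\mid U]$ and $\Pr[U_i\ne U'_i\mid U']$ are at most $8r\theta$ for all $i$.
\end{lemma}

\begin{proof}
Let $b=\lceil aM/\sigma\rceil$, $b_0=\lceil M/4\rceil$ and $\theta=b/M\in[a/\sigma,2a/\sigma]$.
Draw $n$ uniformly from the vectors in $\mathbb Z^M$ whose entries differ by at most $1$ and sum to $bh+b_0$.
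Let $\mathcal D_h$ be the law of $U_i=-(a/\theta)(n_i-b_0/M)$.
Then (a) holds because $a/\theta\le\sigma$.

If $\theta>1/8$, call every $h$ regular.
Otherwise, call $h$ regular if the fractional part of $h\theta$ is less than $1/4$.
In this case, group the integers by $\lfloor h\theta\rfloor$.
Each group has at most $\lceil1/\theta\rceil\le9/(8\theta)$ members and begins with at least $\lfloor1/(4\theta)\rfloor\ge1/(8\theta)$ regular ones.
This proves (b).

If $r\theta>1/8$, any coupling satisfies (c).
Otherwise, $\theta\le1/8$, so $M\ge8$ and $b_0\le3M/8$.
The integer vectors for $h$ and $h+r$ are then the constant $\lfloor h\theta\rfloor$ plus the indicators of sets $S$ and $S'$, where $M/4\le|S|\le5M/8$ and $|S'|=|S|+rb\le3M/4$.
Choose a uniformly random pair with $S\subset S'$.
The two conditional probabilities are at most $rb/(M-|S|)$ and $rb/|S'|$, and both are at most $8r\theta$.
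\end{proof}

\section{The cost of annealing}\label{app:tree}

Let $N\ge4$ be the largest even integer not exceeding $1/(96\Delta)$.
Fix a constant $\xi\in(0,1/8]$, and put
\begin{equation}
\lambda=\log(6N/\xi),\qquad D=\left\lfloor\sqrt{\bar L/(8\lambda)}\right\rfloor.
\end{equation}
Then $\lambda=\Theta(\log(1/\Delta))$, and $D\ge1$ if $C_0$ is large enough.

A state is a pair $x=(k,v)$, where $k\in\{0,\dots,D\}$ and $v$ is a string over $[N]$ of length $|v|\le D$.
We identify the states with distinct real numbers arbitrarily.
The instance depends on a secret $s\in[N]^D$.
Let $h_s(v)$ be the length of the longest common prefix of $v$ and $s$, and set
\begin{align}
P_0(k,v)&\propto\exp\left(-\lambda\left[(k+D)^2+\big||v|-k\big|\right]\right),\\
L(k,v)&=4\lambda\left[D(D-k)+|v|-h_s(v)\right].
\end{align}
Thus $0\le L\le8\lambda D^2\le\bar L$.
We take $\mu(x)=-4\lambda h_s(v)$, and the rest of $L$ is $\ell_0$.
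As $\beta$ grows, $k$ is driven from $0$ to $D$ and pulls $v$ along $s$.
The pull is bounded, so the chain is never trapped on a wrong branch.

Call distinct states $(k,v)$ and $(k',v')$ adjacent if $|k-k'|\le1$ and $v'$ equals $v$, or $v$ with one symbol appended, or $v$ with its last symbol deleted.
Each state has at most $3(N+2)\le6N$ neighbors.
For $x\ne y$, let
\begin{equation}
T(x,y)=\frac{\mathbf 1_{x,y\ {\rm adjacent}}}{24N}+\frac1{4|\Omega|},
\end{equation}
and put the remaining probability on the diagonal.
Then $T$ is symmetric and $T(x,x)\ge1/2$.
None of $P_0$, $T$ and $\ell_0$ depends on $s$.

\begin{lemma}\label{lem:tree}
For every $s$ and $\beta\in(0,1]$, the MH chain for $P_\beta$ has spectral gap at least $1/(96N)\ge\Delta$.
Moreover, $P(D,s)\ge1-\xi$.
\end{lemma}

\begin{proof}
With $\tau=(2\beta-1)D$, we have $P_\beta\propto e^{-\lambda E}$, where
\begin{equation}
E(k,v)=(k-\tau)^2+\big||v|-k\big|+4\beta(|v|-h_s(v)).
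\end{equation}
Let $k_*$ be a point of $\{0,\dots,D\}$ nearest to $\tau$, and let $o=(k_*,s_1\cdots s_{k_*})$.
We assign to each $x\ne o$ a neighbor $p(x)$ with $E(p(x))\le E(x)$, such that the decrease is at least $1$ whenever $p(x)\ne o$.
Note that deleting the last symbol of $v$ never increases the third term of $E$.

Suppose first that $\beta\le1/2$, so that $\tau\le0$ and $k_*=0$.
If $|v|>k$, delete the last symbol.
If $|v|<k$, decrease $k$ by one.
If $|v|=k\ge1$, do both.
In each case, $E$ decreases by at least $1$.

Suppose next that $\beta>1/2$, so that $|\tau-k_*|\le1/2$.
\begin{itemize}
\item If $v$ is not a prefix of $s$, delete its last symbol.
The third term decreases by $4\beta>2$ and the second increases by at most $1$.
\item If $v$ is a prefix and $|v|\ne k$, move $v$ one step along $s$ toward length $k$.
Then $E$ decreases by $1$.
\item If $v$ is a prefix and $|v|=k\ne k_*$, move both $k$ and $v$ one step toward $o$.
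The decrease is $2|k-\tau|-1\ge2|k-k_*|-2$.
This is nonnegative, and it is at least $2$ unless the step ends at $o$.
\end{itemize}

It follows that, for every $y\ne o$,
\begin{equation}
\sum_{x:p(x)=y}P_\beta(x)\le6Ne^{-\lambda}P_\beta(y)=\xi P_\beta(y).\label{eq:decay}
\end{equation}
Given $f$, let $g=f-f(o)$, and let $\|\cdot\|$ be the $L^2(P_\beta)$ norm on $\Omega\setminus\{o\}$.
By Eq.~(\ref{eq:decay}) and $g(o)=0$, we have $\|g\circ p\|\le\sqrt\xi\|g\|\le\|g\|/2$.
The triangle inequality gives $\|g\|\le2\|g-g\circ p\|$.
The edges $\{x,p(x)\}$ are distinct, and $P_\beta(x)\le P_\beta(p(x))$.
So Eq.~(\ref{eq:dir}) yields
\begin{equation}
\mathcal E_{P_\beta,T}(f)\ge\frac{\|g-g\circ p\|^2}{24N}\ge\frac{\|g\|^2}{96N}\ge\frac{\Var_{P_\beta}(f)}{96N}.
\end{equation}
Since $T(x,x)\ge1/2$, this proves the gap bound.

For $\beta=1$, we have $\tau=k_*=D$ and $o=(D,s)$.
The steps into $o$ then also decrease $E$ by at least $1$, so Eq.~(\ref{eq:decay}) holds for $y=o$ as well.
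Summing it over all $y$ gives $1-P(o)\le\xi$.
\end{proof}

We realize $\mu$ by Lemma \ref{lem:noise} with $a=4\lambda$: the column $\ell(\cdot,x)$ for $x=(k,v)$ is any vector in the support of $\mathcal D_{h_s(v)}$.
All the resulting inputs satisfy Assumptions \ref{as:L} to \ref{as:gap}.
Let $\chi(v)\in\{0,1\}$ be the parity of the last symbol of $v$, and $0$ for the empty string.

\begin{lemma}\label{lem:secret}
Computing $\chi(s)$ on these inputs with probability at least $2/3$ requires $\Omega(\sigma D\sqrt N/\lambda)$ queries.
\end{lemma}

\begin{proof}
Let $\mathcal J$ be the set of regular integers in $[D]_0$.
Choose $j\in\mathcal J$ uniformly.
Then choose $(s,s')$ uniformly among the pairs with $h_s(s')=j$ and $\chi(s)\ne\chi(s')$.
If $h_s(v)\ne h_{s'}(v)$, the smaller of the two equals $j$ and is therefore regular.

Generate the columns of $X$ and $Y$ independently for each $x=(k,v)$.
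If $h_s(v)=h_{s'}(v)$, use the same sample of $\mathcal D_{h_s(v)}$ in both.
Otherwise, use the coupling of Lemma \ref{lem:noise}(c), giving $X$ the sample of $\mathcal D_{h_s(v)}$.
The law of $(X,Y)$ is symmetric.
The table $X$ determines $s$, and given $s$ it is independent of $(j,s')$.

Fix $X$ and $(i,x)$, and write $h=h_s(v)$ and $h'=h_{s'}(v)$.
Given $s$, the value $j$ is still uniform.
For $r\ge1$, the event $h'=h-r$ forces $j=h-r$, so its probability is at most $1/|\mathcal J|$.
The event $h'=h+r$ forces $j=h$ and prescribes the next $r$ symbols of $s'$.
Without the parity condition, these symbols would have probability at most $1/((N-1)N^{r-1})\le2N^{-r}$.
The parity condition has probability at least $1/2$.
Hence the event $h'=h+r$ has probability at most $4N^{-r}/|\mathcal J|$.

With $\omega(X,x)=N^{h_s(v)/2}$, the left side of Eq.~(\ref{eq:adv}) is at most
\begin{equation}
\sum_{r\ge1}\frac{8r\theta}{|\mathcal J|}\left(N^{-r/2}+4N^{-r}N^{r/2}\right)\le\frac{160\,\theta}{|\mathcal J|\sqrt N}.
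\end{equation}
Since $|\mathcal J|\ge D/9$ and $\theta\le8\lambda/\sigma$, Lemma \ref{lem:adv} gives the claim.
\end{proof}

Take $\xi=1/8$.
By Lemma \ref{lem:tree}, a sampler with error at most $1/32$ returns $(D,s)$ with probability more than $2/3$.
Lemma \ref{lem:secret}, with $D=\Theta(\sqrt{\bar L/\lambda})$ and $N=\Theta(1/\Delta)$, now gives the first term of Eq.~(\ref{eq:LB1}).

\section{The cost of accuracy in sampling}\label{app:eps}

If $\sigma>\sqrt M$, the second term of Eq.~(\ref{eq:LB1}) is at most $\sigma$ and is dominated by the first.
So assume $\sigma\le\sqrt M$.
As in the classical bound of \cite{Chen}, we hide a small shift of $L$ in rare large terms.

Let $\Omega=\{0,1\}$, let $P_0$ be uniform, and let $T(x,y)=1/2$ for all $x,y$.
Set $\ell_0=C=0$, $\ell(i,0)=0$ and $\ell(i,1)=Bz_i$, where $z\in\{0,1\}^M$ and
\begin{equation}
B=\min\{\sigma^2/(32\epsilon),\ \sigma\sqrt M\}.
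\end{equation}
Then $\sigma^2\le B\le M$.
Let $k=\lfloor\sigma^2M/B^2\rfloor\in[M]$ and $L_*=Bk/M$, so that
\begin{equation}
16\epsilon\le\sigma^2/(2B)\le L_*\le\sigma^2/B\le1.
\end{equation}
The inputs of Hamming weight $0$ or $k$ satisfy the assumptions.
Indeed, the variance is at most $B^2k/M\le\sigma^2$, we have $0\le L\le1$, and the second eigenvalue of the chain is $(1-e^{-\beta L(1)})/2\in[0,1/2]$.
Their values of $P(1)$ differ by $\frac12\tanh(L_*/2)\ge L_*/5$.

Run a sampler with $t$ queries on an arbitrary $z$.
Its probability of returning $1$, averaged over the inputs of weight $j$, is a polynomial $p(j)$ of degree at most $2t$ \cite{Beals}.
We have $p(j)\in[0,1]$ for $j=0,\dots,M$, and
\begin{equation}
p(0)-p(k)\ge L_*/5-2\epsilon\ge L_*/14.
\end{equation}
Thus $|p'|\ge c:=B/(14M)$ at some point of $[0,M]$.
A polynomial with values in $[0,1]$ at $0,\dots,M$ and with such a derivative has degree at least $\sqrt{cM/(1+c)}$, by the Ehlich-Zeller and Rivlin-Cheney bound as stated in \cite{NS}.
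Since $c\le1$, we obtain $2t\ge\sqrt{B/28}$.
This is the second term of Eq.~(\ref{eq:LB1}).

\section{The cost of the credible interval}\label{app:CI}

We first arrange the promise (\ref{eq:promise}).
Take an instance with $T(x,x)\ge1/2$ and an integer label $\chi(x)$ on its states.
With $R=\lceil2/\epsilon\rceil$, replace each $x$ by the states $(x,u)$, $u\in[R]$.
Use the prior $P_0(x)/R$ and the proposal $T(x,y)/R$, and let $\ell$ and $\ell_0$ ignore $u$.
Embed these states in $\mathbb R^2$ with first coordinate $\chi(x)+u/R$.
We call this the \emph{refinement}.
A query to it is simulated by one query to the original instance.

On functions of $x$ alone, the new chain acts as the old one.
On functions with zero mean in $u$ for each $x$, it multiplies by the rejection probability at $x$, which lies in $[0,1/2]$.
So Assumption \ref{as:gap} is preserved.
Each value of the first coordinate has probability at most $\epsilon/2$, so some value satisfies Eq.~(\ref{eq:promise}).

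For the first term of Eq.~(\ref{eq:LB2}), refine the instance of Appendix \ref{app:tree} with $\xi=\alpha/8$ and the label $\chi(v)$.
If $\chi(s)=1$, every $y\le1$ has $\Phi(y)\ge1-\xi>\alpha/2+\epsilon$.
If $\chi(s)=0$, every $y>1$ has $\Phi(y)\le\xi<\alpha/2-\epsilon$.
A solution of Eq.~(\ref{eq:CI}) therefore reveals $\chi(s)$, and Lemma \ref{lem:secret} applies.
Here $|\Omega^{(1)}|=2R$.

For the second term, we hide an approximate counting problem \cite{NayakWu} in the terms.
Keep $N$ as before, and let $n=\lfloor\alpha/(80\epsilon)\rfloor\ge1$ and $K=8nN$.
Take $\Omega=[K]_0$, the uniform prior, and $T(x,y)=\frac12\mathbf 1_{x=y}+\frac1{2K}$.
For a set $S\subset[nN]_0$ of size $n$ or $n+1$, let
\begin{equation}
L(x)=(1-\mathbf 1_{x\in S})\log N\in[0,\bar L].
\end{equation}
We realize this by Lemma \ref{lem:noise} with $a=\log N$ and $h=\mathbf 1_{x\in S}$.
Since $P_\beta\le N/K$, we have $\min\{P_\beta(x),P_\beta(y)\}\ge(K/N)P_\beta(x)P_\beta(y)$.
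By Eq.~(\ref{eq:dir}), the gap is at least $1/(2N)\ge\Delta$.

Refine this instance with $\chi(x)=x$, so that $|\Omega^{(1)}|=KR$.
Let $Z_t=K+t(N-1)\le10nN$ for $t=|S|$.
For $y\le nN$, we have $\Phi(y)\ge7/10>\alpha/2+\epsilon$.
For the other $y\in\Omega^{(1)}$, we have $\Phi(y)=(K-y)/Z_t$.
Thus, a correct answer satisfies
\begin{equation}
(\alpha/2-\epsilon)Z_t\le K-y\le(\alpha/2+\epsilon)Z_t.
\end{equation}
These ranges for $t=n$ and $t=n+1$ are disjoint, because
\begin{equation}
\epsilon(Z_n+Z_{n+1})\le20nN\epsilon\le\frac{\alpha N}4<\frac\alpha2(Z_{n+1}-Z_n).
\end{equation}

Choose a uniformly random pair $S\subset S'$ of sizes $n$ and $n+1$.
Generate the columns independently, using the coupling of $\mathcal D_0$ and $\mathcal D_1$ at the point of $S'\setminus S$ and identical samples elsewhere.
Let $(X,Y)$ be the two tables in random order.
Put $\omega(X,x)=\sqrt N$ if $x$ belongs to the set encoded by $X$, and $\omega(X,x)=1$ otherwise.

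If $X$ encodes the smaller set, the left side of Eq.~(\ref{eq:adv}) is at most $8\theta\sqrt N/(nN-n)$.
If it encodes the larger one, it is at most $8\theta/((n+1)\sqrt N)$.
Both are at most $16\theta/(n\sqrt N)$.
By Lemma \ref{lem:adv}, $\Omega(\sigma n\sqrt N/\log N)$ queries are required.
This is the second term of Eq.~(\ref{eq:LB2}).

\begin{thebibliography}{99}
\bibitem{Miyamoto} K. Miyamoto, Quantum Metropolis-Hastings algorithm with the target distribution calculated by quantum Monte Carlo integration, arXiv:2303.05640.
\bibitem{Somma} R. D. Somma, S. Boixo, H. Barnum, and E. Knill, Phys. Rev. Lett. \textbf{101}, 130504 (2008).
\bibitem{Wocjan} P. Wocjan and A. Abeyesinghe, Phys. Rev. A \textbf{78}, 042336 (2008).
\bibitem{Harrow} A. W. Harrow and A. Y. Wei, in \emph{Proc. SODA} (2020), arXiv:1907.09965.
\bibitem{Szegedy} M. Szegedy, Quantum speed-up of Markov chain based algorithms, in \emph{Proc. FOCS} (2004).
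\bibitem{Montanaro} A. Montanaro, Proc. R. Soc. A \textbf{471}, 20150301 (2015).
\bibitem{Lemieux} J. Lemieux, B. Heim, D. Poulin, K. Svore, and M. Troyer, Quantum \textbf{4}, 287 (2020).
\bibitem{Claudon} B. Claudon, P. Rodenas-Ruiz, J.-P. Piquemal, and P. Monmarch\'e, arXiv:2506.11576.
\bibitem{Ozgul1} G. Ozgul, X. Li, M. Mahdavi, and C. Wang, arXiv:2310.11445.
\bibitem{Ozgul2} G. Ozgul, X. Li, M. Mahdavi, and C. Wang, arXiv:2504.03626.
\bibitem{Chen} F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin, arXiv:2602.14342.
\bibitem{Boixo} S. Boixo and R. D. Somma, arXiv:0911.1362.
\bibitem{Nannicini} Z. Chen and G. Nannicini, arXiv:2404.02414.
\bibitem{Beaumont} M. A. Beaumont, Genetics \textbf{164}, 1139 (2003).
\bibitem{AR} C. Andrieu and G. O. Roberts, Ann. Statist. \textbf{37}, 697 (2009).
\bibitem{AV} C. Andrieu and M. Vihola, Ann. Appl. Probab. \textbf{25}, 1030 (2015).
\bibitem{Ozols} M. Ozols, M. Roetteler, and J. Roland, Quantum rejection sampling, in \emph{Proc. ITCS} (2012).
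\bibitem{VHF} M. Vihola, J. Helske, and J. Franks, Scand. J. Stat. \textbf{47}, 1339 (2020).
\bibitem{Heinrich} S. Heinrich, J. Complexity \textbf{18}, 1 (2002).
\bibitem{LowChuang} G. H. Low and I. L. Chuang, arXiv:1707.05391.
\bibitem{GAW} A. Gily\'en, S. Arunachalam, and N. Wiebe, in \emph{Proc. SODA} (2019), arXiv:1711.00465.
\bibitem{CH} A. Cornelissen and Y. Hamoudi, in \emph{Proc. SODA} (2023), arXiv:2207.08643.
\bibitem{An} D. An, N. Linden, J.-P. Liu, A. Montanaro, C. Shao, and J. Wang, Quantum \textbf{5}, 481 (2021).
\bibitem{Blanchet} J. Blanchet, Y. Hamoudi, M. Szegedy, and G. Wang, arXiv:2502.05094.
\bibitem{Ambainis} A. Ambainis, J. Comput. Syst. Sci. \textbf{72}, 220 (2006).
\bibitem{Beals} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, J. ACM \textbf{48}, 778 (2001).
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, in \emph{Proc. STOC} (2019); full version arXiv:1806.01838.
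\bibitem{BHMT} G. Brassard, P. H\o yer, M. Mosca, and A. Tapp, Contemp. Math. \textbf{305}, 53 (2002).
\bibitem{KO} R. Kothari and R. O'Donnell, in \emph{Proc. SODA} (2023), arXiv:2208.07544.
\bibitem{SVV} D. \v{S}tefankovi\v{c}, S. Vempala, and E. Vigoda, J. ACM \textbf{56}, 18 (2009).
\bibitem{NS} N. Nisan and M. Szegedy, Comput. Complexity \textbf{4}, 301 (1994).
\bibitem{NayakWu} A. Nayak and F. Wu, The quantum query complexity of approximating the median and related statistics, in \emph{Proc. STOC} (1999).
\end{thebibliography}

\end{document}
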